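\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Supp}{Supp}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Low-Rank Explanations for Mixed Strategy Behavior:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash equilibrium explains observed play in a two-player game if some payoffs make every observation an equilibrium. The explanation is more credible if one payoff matrix has low rank, since equilibria are then easy to compute. Barman, Bhaskar, Echenique, and Wierman showed that such explanations exist for rationalizable data of low dimension, and for generic (linearly independent) data with small supports, low chromatic number, or a combination of these features. We give a short proof of these results. The main point is that the construction for small supports, suitably normalized, can be transposed, and its transpose gives the chromatic number bound. One formula therefore suffices, with no coloring and no gluing of games. For generic data the proof also lets us replace the chromatic number by a parameter that can be far smaller: the largest number of observations that share a pure strategy.
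\end{abstract}

\section{Introduction}

Computing a Nash equilibrium of a bimatrix game is PPAD-complete~\cite{CDT}, which casts doubt on equilibrium as a description of how people play. An economist, however, usually sees choices rather than payoffs, and may use any game that fits the choices. This led Barman, Bhaskar, Echenique, and Wierman~\cite{BBEW} to ask: \emph{which observations of mixed strategy behavior are equilibria of a tractable game?} They measure tractability by \emph{player rank}, the smaller of the ranks of the two payoff matrices. When the player rank is constant, the extreme equilibria can be listed in polynomial time~\cite{GJM}.

Their main results bound the player rank needed to explain, or \emph{rationalize}, a data set (see Section~\ref{s.prelims} for definitions). For rationalizable data, it is at most the \emph{dimension} of either player's observed strategies. For generic data, it is at most
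\begin{enumerate}
\item[(i)] $2s+1$, if all supports of one player have size at most $s$ \cite[Theorem 3]{BBEW};
\item[(ii)] $2\kappa$, where $\kappa$ is the \emph{chromatic number} of the data \cite[Theorem 4]{BBEW};
\item[(iii)] $2\sigma+1$, where $\sigma$ is the \emph{composite number}, which combines dimension, support size, and chromatic number over a partition of the data \cite[Corollary 1]{BBEW}.
\end{enumerate}

The original proof builds three different games. The dimension bound uses a dual basis, and (i) uses polynomials. For (ii), the observations are colored, a separate lemma produces a rank-two matrix for each color class, and these matrices are glued by linear maps that isolate the classes. A second round of gluing gives (iii). The purpose of this paper is to show that most of these steps can be removed.

\paragraph{Summary of results.}
The dimension bound follows by projecting the payoffs (Theorem~\ref{thm:dim}). For the other bounds, record one player's supports as the columns of a $0/1$ matrix. Small supports mean that its \emph{columns} are sparse. A low chromatic number forces its \emph{rows} to be sparse. We look for a low-rank table of payoffs that keeps the ones of this matrix and has entries below one elsewhere. This requirement does not distinguish rows from columns, so a single formula handles both cases (Lemma~\ref{lem:key}).

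The resulting bound for generic data (Theorem~\ref{thm:main}) implies (i)--(iii) with the values $2s$, $2\omega$, and $2\sigma$ (Corollary~\ref{cor:all}). Here $\omega\le\kappa$ is the \emph{overlap}, the largest number of one player's supports that contain a common pure strategy. Finally, and separately from the proof, we show that for generic data $2\omega$ is the best possible bound in terms of $\omega$, and $2s$ is within two of the best possible bound in terms of $s$ (Theorem~\ref{thm:lb}).

\paragraph{Related work.}
Echenique, Golovin, and Wierman~\cite{EGW} brought computational constraints into revealed preference theory for consumer choice, and the implications of rank for pure equilibria were studied in~\cite{BBEW13}. The closest work is~\cite{BBEW} itself, and we know of no other proof of its results.

Two of our ingredients come from its proof of (i): a squared polynomial that vanishes on a support, and a left inverse that turns a table of expected payoffs into a payoff matrix. The polynomial is the classical certificate that cyclic polytopes are neighborly~\cite{Gale}. Alon, Frankl, and R\"odl~\cite{AFR} use similar polynomials to bound the sign rank of sparse matrices; see~\cite{BBKP} for a recent account. The symmetry we use is also familiar in polytope theory, where transposing a facet--vertex matrix corresponds to passing to the polar (see, e.g.,~\cite{Dobbins}). Our contribution is the observation that this symmetry makes the separate constructions for (ii) and (iii) unnecessary. None of the cited results is assumed in the proofs below.

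\section{Preliminaries}
\label{s.prelims}

\textbf{Bimatrix games.}
A game is a pair $(A,B)$ of real $n\times n$ matrices, and its player rank is $\min\{\rank A,\rank B\}$. A mixed strategy $x$ is a probability vector indexed by $[n]=\{1,\dots,n\}$, and $\Supp(x)=\{i: x_i>0\}$. As in~\cite{BBEW}, a pair $(x,y)$ is a \emph{strict Nash equilibrium} if each player's support is exactly that player's set of best responses:
\begin{equation}
\label{eq:nash}
\argmax_{i}\,(Ay)_i=\Supp(x)
\qquad\text{and}\qquad
\argmax_{j}\,(B^Tx)_j=\Supp(y).
\end{equation}
The two conditions involve different matrices, so $A$ and $B$ can be chosen separately. Exchanging the players swaps $x$ with $y$ and $A$ with $B^T$.

\medskip
\noindent\textbf{Observed behavior.}
A data set $\D=\{(x_k,y_k): k\in[m]\}$ consists of pairs of mixed strategies, called observations. We write $\Ob_r(\D)$ for the set of the $x_k$ and $\Ob_c(\D)$ for the set of the $y_k$, and $\dim$ for the dimension of the linear span.

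\begin{definition}
A game \emph{rationalizes} $\D$ if every observation is a strict Nash equilibrium of it. The data set is \emph{generic} if $x_1,\dots,x_m$ are linearly independent and $y_1,\dots,y_m$ are linearly independent.
\end{definition}

This is the sense in which the proofs of~\cite{BBEW} use the word ``generic.''

\medskip
\noindent\textbf{Structural measures.}
For the row player, define the following.
\begin{itemize}
\item The \emph{support size} $s_r(\D)$ is $\max_k|\Supp(x_k)|$.
\item The \emph{overlap} $\omega_r(\D)$ is $\max_i|\{k: i\in\Supp(x_k)\}|$.
\item The \emph{chromatic number} $\kappa_r(\D)$ is the least number of colors needed to color the observations so that, within each color, the sets $\Supp(x_k)$ are pairwise disjoint.
\item The \emph{composite number} $\sigma_r(\D)$ is the minimum of $\dim\Ob_c(\D_1)+s_r(\D_2)+\kappa_r(\D_3)$ over all partitions of $\D$ into $\D_1,\D_2,\D_3$.
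\end{itemize}
Parts of a partition may be empty, and every measure of an empty set is zero. Exchanging the players defines $s_c,\omega_c,\kappa_c,\sigma_c$. A symbol without a subscript is the minimum over the two players; for example, $\kappa=\min\{\kappa_r,\kappa_c\}$. Observations that share a pure strategy need different colors, so
\begin{equation}
\label{eq:clique}
\omega_r(\D)\le\kappa_r(\D)\qquad\text{and}\qquad \omega_c(\D)\le\kappa_c(\D).
\end{equation}

\section{Warmup Result: Low Dimensional Observations}

We begin with the dimension bound, which does not need genericity.

\begin{theorem}[{\cite[Theorem 2]{BBEW}}]
\label{thm:dim}
Every rationalizable data set $\D$ has a rationalization of player rank at most $\min\{\dim\Ob_r(\D),\dim\Ob_c(\D)\}$.
\end{theorem}

\begin{proof}
Let $(A,B)$ rationalize $\D$, and let $\Pi_r$ and $\Pi_c$ be the orthogonal projections onto the spans of $\Ob_r(\D)$ and $\Ob_c(\D)$. Passing to the game $(A\Pi_c,\Pi_rB)$ changes none of the vectors $Ay_k$ and $B^Tx_k$, so~\eqref{eq:nash} still holds. The new matrices have ranks at most $\dim\Ob_c(\D)$ and $\dim\Ob_r(\D)$, respectively.
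\end{proof}

\section{Main Result: Low Player Rank for Generic Data}
\label{s.main}

\subsection{A Unifying Construction}

The following theorem contains all three bounds for generic data.

\begin{theorem}
\label{thm:main}
Let $\D$ be a generic data set, partitioned into $\D_1,\D_2,\D_3$. Then $\D$ is rationalized by a game $(A,B)$ with
\[
\rank A\;\le\;\dim\Ob_c(\D_1)+2s_r(\D_2)+2\omega_r(\D_3).
\]
The same holds with the players exchanged.
\end{theorem}

The proof rests on one lemma. Say that a real matrix $P$ \emph{fits} a $0/1$ matrix $E$ of the same size if $P_{ik}=1$ whenever $E_{ik}=1$, and $P_{ik}<1$ whenever $E_{ik}=0$.

\begin{lemma}
\label{lem:key}
Suppose that a $0/1$ matrix $E$ has at most $t$ ones in every column, or at most $t$ ones in every row. Then some matrix of rank at most $2t$ fits $E$.
\end{lemma}

\begin{proof}
Transposition preserves both rank and fitting, so we may assume that every column has at most $t$ ones. Number the rows $1,2,\dots$ and set
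\begin{equation}
\label{eq:formula}
P_{ik}\;=\;1-\prod_{j\,:\,E_{jk}=1}\Bigl(1-\frac{i}{j}\Bigr)^{2},
\end{equation}
where an empty product equals $1$. The product is zero if $E_{ik}=1$ and positive otherwise, so $P$ fits $E$. For fixed $k$, the right side of~\eqref{eq:formula} is a polynomial in $i$ of degree at most $2t$ with no constant term. Hence every column of $P$ lies in the span of the $2t$ vectors $(i)_i,\,(i^2)_i,\,\dots,\,(i^{2t})_i$.
\end{proof}

The theorem now follows by applying the lemma to the matrix of supports.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ be the $n\times m$ matrix whose $k$th column is the indicator vector of $\Supp(x_k)$. Order the observations so that $E=[\,E_1\;E_2\;E_3\,]$ according to the partition. The block $E_1$ fits itself, and its rank is at most $|\D_1|=\dim\Ob_c(\D_1)$. The block $E_2$ has at most $s_r(\D_2)$ ones per column, and $E_3$ has at most $\omega_r(\D_3)$ ones per row. Let $P_2$ and $P_3$ be the matrices that Lemma~\ref{lem:key} gives for these two blocks. Then $P=[\,E_1\;P_2\;P_3\,]$ fits $E$, and its rank is at most the stated bound. Since supports are nonempty, the $k$th column of $P$ attains its maximum exactly on $\Supp(x_k)$.

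The matrix $Y=[\,y_1\cdots y_m\,]$ has independent columns, so it has a left inverse $V$. Put $A=PV$. Then $\rank A\le\rank P$ and $AY=P$. Thus $Ay_k$ is the $k$th column of $P$, and the first condition in~\eqref{eq:nash} holds for every observation. The same construction with the players exchanged, for any partition, gives $B^T$.
\end{proof}

Two features of~\eqref{eq:formula} matter. Equilibrium only asks each column of $P$ to peak on the right set, and that condition is not preserved by transposition. Making all the peaks equal to one supplies the symmetry. Removing the constant term then saves one dimension, which is needed to reach $2\kappa$ rather than $2\kappa+1$.

\subsection{Support Size, Chromatic Number, and Composite Number}

The bounds (i)--(iii) of the introduction are now a matter of choosing the partition.

\begin{corollary}
\label{cor:all}
Every generic data set $\D$ has a rationalization of player rank at most each of
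\[
\text{\emph{(i)}}\ \ 2s(\D),\qquad\quad
\text{\emph{(ii)}}\ \ 2\omega(\D)\le 2\kappa(\D),\qquad\quad
\text{\emph{(iii)}}\ \ 2\sigma(\D).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the player for whom the measure is smaller, and use~\eqref{eq:clique}. Take $\D_2=\D$ for (i), $\D_3=\D$ for (ii), and a partition attaining the composite number for (iii).
\end{proof}

This completes the proof of the main results of~\cite{BBEW}. Theorem~\ref{thm:main} also covers the refinement in a footnote of that paper: if $\D$ is generic and all but $t$ of one player's supports have size at most $s$, then player rank $2s+t$ suffices.

The overlap can be much smaller than the earlier measures. For $m\ge t\ge1$, let the pure strategies of each player be the subsets of $[m]$ of size at most $t$. Let $\D_{m,t}$ be the data set in which $x_k=y_k$ is uniform over the subsets that contain $k$. It is generic, because the pure strategy $\{k\}$ appears only in the $k$th observation, and its overlap is $t$. When $t=2$, every support has $m$ elements and every two supports meet. The dimension, support size, chromatic number, and composite number then all equal $m$, which is of order $\sqrt n$. Corollary~\ref{cor:all}(ii) nevertheless gives player rank at most $4$.

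\section{A Lower Bound on Player Rank}

The squares in~\eqref{eq:formula} cost a factor of two, and the lower bound example of~\cite{BBEW} leaves open whether this factor is needed. For overlap and support size, it is.

\begin{theorem}
\label{thm:lb}
For every $t\ge1$, there is a generic data set with $\omega_r=\omega_c=t$, and a generic data set with $s_r=s_c=t+1$, all of whose rationalizations have player rank at least $2t$.
\end{theorem}

We use a standard Radon-type argument. Its analogue for sign rank appears in~\cite[Section~3.1]{AMY}.

\begin{lemma}
\label{lem:radon}
Let $Q$ be a nonnegative matrix with a column for each $k\in[2t+1]$ and a row for each $T\subseteq[2t+1]$ with $|T|\le t$. If $Q_{Tk}=0$ exactly when $k\in T$, then $\rank Q=2t+1$.
\end{lemma}

\begin{proof}
Suppose $Qc=0$ with $c\ne0$. Changing the sign of $c$ if necessary, assume that it has at least as many positive entries as negative ones. Then $c$ has a positive entry, and $T=\{k: c_k<0\}$ has size at most $t$. So $(Qc)_T=\sum_{k:\,c_k>0}Q_{Tk}c_k>0$, a contradiction.
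\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Both data sets will have $x_k=y_k$ for all $k$, so it is enough to bound $\rank A$. Given a rationalization $(A,B)$, let
\[
R_{ik}=\max_j\,(Ay_k)_j-(Ay_k)_i .
\]
The matrix $R$ is nonnegative, $R_{ik}=0$ exactly when $i\in\Supp(x_k)$, and $\rank R\le\rank A+1$. It therefore suffices to show that $\rank R\ge 2t+1$.

For the first data set take $\D_{2t+1,t}$. Lemma~\ref{lem:radon} applies to $R$ directly.

For the second, take one observation for each $T\subseteq[2t+1]$ with $|T|\le t$. The pure strategies are the elements of $[2t+1]$ together with a new strategy $z_T$ for each $T$, and $x_T=y_T$ is uniform on $T\cup\{z_T\}$. The strategies $z_T$ make the data generic. Lemma~\ref{lem:radon} applies to the transpose of the submatrix of $R$ with rows in $[2t+1]$.
\end{proof}

\section{Discussion and Future Work}

\paragraph{Genericity of the observations.}
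Theorem~\ref{thm:main} keeps the genericity assumption of~\cite{BBEW}, and with it the restriction $m\le n$. We do not address which weaker assumptions would give similar bounds for larger data sets.

\paragraph{Repeated strategies.}
One could instead ask only that the \emph{sets} $\Ob_r(\D)$ and $\Ob_c(\D)$ be independent, allowing a strategy to recur in several observations. Rationalizability must then be assumed, since one $y$ cannot have two different sets of best responses. Under that assumption the proof still applies. Observations with the same $y$ have the same $\Supp(x)$, so we keep just one of them when constructing $A$, and likewise for $B$. Also, equal columns of $E_3$ can be given equal columns of $P_3$, so a repeated support need only be counted once in the overlap.

\paragraph{Exact bounds.}
For generic data with supports of size at most $s\ge2$, Corollary~\ref{cor:all} and Theorem~\ref{thm:lb} place the worst-case player rank between $2s-2$ and $2s$. We leave the exact value open.

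\end{document}
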